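# Nonparametric Efficiency Analysis: Exact Rates of Gaussian Approximation for Smooth, Strictly Increasing Quantile Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Simar proved that the empirical α-quantile output efficiency score of a fixed unit is asymptotically normal, for any numbers $p$ of inputs and $q$ of outputs. We determine how accurate the Gaussian approximation can be made for all the units of a compact box at once. The order $\alpha\in(0,1)$ is fixed. We assume that the data have a bounded density with compact support, that their law is smooth with positive density near the α-frontier, and that the score has a positive derivative in each input. If $p=q=1$, the best uniform coupling error with the limiting process has exact order $n^{-1/2}\log n$ in probability. If $p+q\ge3$, the exact order is $n^{-1/4}(\log n)^{1/2}$, and no other Gaussian process achieves a smaller order, even if its mean and covariance depend on $n$. The second upper bound needs only a uniform smoothness condition along output rays, and it allows α to vary.

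*Key words:* Efficiency; Partial frontiers; Conditional quantiles; Strong approximation; Optimal rates.

*JEL Classification:* C13, C14, D20.

## 1 Introduction and Basic Concepts

A production unit turns inputs $x\in\mathbb R^p_+$ into outputs $y\in\mathbb R^q_+$. Its Farrell output efficiency is the largest factor by which $y$ can be multiplied while remaining feasible. The technology is known only through an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$, and estimators that envelop this sample can be ruined by one outlier. Partial frontiers avoid this by using a less extreme benchmark. The quantile version is due to Aragon, Daouia and Thomas-Agnan (2005) for one output and to Daouia and Simar (2004) in general. It gives the score

$$\lambda_\alpha(x,y)=\sup\{\lambda\mid S_{Y|X}(\lambda y|x)>1-\alpha\},\qquad S_{Y|X}(y|x)=\mathrm{Prob}(Y\ge y\mid X\le x),$$

where vector inequalities are componentwise. Let $\widehat\lambda_{\alpha,n}$ be its empirical counterpart, and let $F_X$ be the distribution function of $X$.

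The main limit theorem of Daouia and Simar (2004, Theorem 4.2) fixes $\alpha\in(0,1)$ and a unit with $F_X(x)>0$. If $G(\lambda)=S_{Y|X}(\lambda y|x)$ has a negative derivative at $\lambda_\alpha(x,y)$, then

$$Q_n(x,y):=\sqrt n\big(\widehat\lambda_{\alpha,n}(x,y)-\lambda_\alpha(x,y)\big)\xrightarrow{\mathcal L}N\Big(0,\frac{\alpha(1-\alpha)}{G'(\lambda_\alpha)^2F_X(x)}\Big).\tag{1.1}$$

For one output, Daouia (2005) gave asymptotic representations, and Daouia, Florens and Simar (2008) proved functional convergence. Extreme orders are treated by Daouia, Florens and Simar (2010), and inference is developed further by Daouia and Gijbels (2011). To our knowledge, the best accuracy of a Gaussian approximation to the process $Q_n$ has not been determined for any $(p,q)$.

Ordinary quantiles suggest two possible answers. For a single sample size, the quantile process is within $n^{-1/2}\log n$ of a Brownian bridge (Csörgő and Révész, 1978). If one Kiefer process must serve all sample sizes, the best rate is $n^{-1/4}$ up to logarithms (Deheuvels, 1998). The latter is also the order of the linearization remainder (Kiefer, 1967), for which Ahidar-Coutrix (2026) obtains exact uniform asymptotics in the case of projection quantiles. The size of that remainder, however, does not tell us what other couplings can achieve.

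We show that both answers occur, and that the dimension decides between them. Fix α and a compact box of units, and assume the smoothness and strict monotonicity conditions (A1)–(A3) below. The best uniform error in the Gaussian approximation (1.1) then has exact order, in probability,

$$n^{-1/2}\log n\quad\text{if }p=q=1,\qquad\qquad n^{-1/4}(\log n)^{1/2}\quad\text{if }p+q\ge3 .$$

Thus the passage to the multivariate setting has a cost which (1.1) does not show. The order of this cost is the same in every dimension from three on.

Section 2 gives the notation and assumptions. Section 3 proves a general upper bound, which contains (1.1). Sections 4 and 5 establish the two exact rates. Section 6 checks the assumptions in examples, and Section 7 concludes. An auxiliary coupling is proved in the Appendix.

## 2 Probabilistic Formulation and Assumptions

Put $d=p+q$, $\varepsilon=n^{-1/2}$ and $r_n=(\varepsilon\log n)^{1/2}=n^{-1/4}(\log n)^{1/2}$. Let $P$ be the law of $(X,Y)$, $P_n$ the empirical measure, and $\nu_n=\sqrt n(P_n-P)$. For $z=(x,w)$ define

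$$O_z=\{X\le x,\,Y\ge w\},\quad H(z)=P(O_z),\quad \psi_z=\mathbb 1_{O_z}-(1-\alpha)\mathbb 1(X\le x),\quad m(z)=P\psi_z .$$

Then $\widehat\lambda_{\alpha,n}(x,y)=\sup\{\lambda\mid P_n\psi_{(x,\lambda y)}>0\}$, which we set to $0$ if no $X_i\le x$. The projections of a unit on the true and estimated α-frontiers, and the radial slope, are

$$\pi=(x,\lambda_\alpha y),\qquad \widehat\pi=(x,\widehat\lambda_{\alpha,n}y),\qquad g=-F_X(x)G'(\lambda_\alpha).$$

Whenever $g$ exists, $m(\pi)=0$. Let $W$ be the isonormal Gaussian process on $L^2(P)$. The limiting process is

$$Z=W(\psi_\pi)/g,$$

and its variance is the one in (1.1).

A *version* of $Z$ is a process with the law of $Z$, defined jointly with the sample. The joint law may depend on $n$. Successive couplings are glued by regular conditional distributions. We write $\|\cdot\|_{\mathcal T}$ for the supremum over $\mathcal T$ and use outer probability where necessary.

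For the exact rates, we fix $\alpha\in(0,1)$ and a compact box $\mathcal K\subset(0,\infty)^d$ of units, with nonempty interior, on which $F_X(x)>0$. We assume the following.

**(A1)** $P$ has a bounded density $f$ with compact support.

**(A2)** On an open set $\mathcal O\subset(0,\infty)^d$ containing $\pi(\mathcal K)$, $f$ is continuous and positive, and $H$ and $F_X$ are twice continuously differentiable.

**(A3)** $\partial m/\partial x^l>0$ on $\pi(\mathcal K)$, for $l=1,\dots,p$.

Positivity of $f$ gives $\partial m/\partial w^j<0$ on $\mathcal O$. By the implicit function theorem and monotonicity along rays, $\lambda_\alpha$ is $C^2$ near $\mathcal K$, and $g$ is $C^1$ and positive there. Condition (A3) says that $\partial\lambda_\alpha/\partial x^l>0$. It is a strict form of the monotonicity studied in Proposition 3.4 of Daouia and Simar (2004).

The next two lemmas hold for every $P$.

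**Lemma 2.1.** *There is $C=C(d)$ such that, with probability tending to one, every product of intervals $R$ satisfies*
$$|\nu_n(R)|\le C\big(\sqrt{P(R)\log n}+\varepsilon\log n\big).$$

This is the Vapnik–Chervonenkis relative deviation inequality applied to boxes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). We also use the classical bound $\sup_z|\nu_n(O_z)|=O_p(1)$.

**Lemma 2.2.** *The sample can be coupled with a $P$-Brownian bridge $B_n$ so that $\sup_z|\nu_n(O_z)-B_n(O_z)|=O_p(n^{-3/10})$.*

We need an error of order at most $r_n$. For $d\ge3$, the rates $n^{-1/(2d)}$ of Rio (1994) and $n^{-1/6}$ of Dedecker, Merlevède and Rio (2014), both up to logarithms, are too slow. Lemma 2.2 is therefore proved in the Appendix. It is only a tool, and its exponent is not claimed to be optimal.

## 3 Uniform Gaussian Approximation

In this section $P$ is arbitrary and α may vary. Let $\mathcal T$ be a family of triples $(x,y,\alpha)$, each satisfying the hypotheses of (1.1), and put

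$$\omega(\delta)=\sup_{\mathcal T}\ \sup_{0<|u|\le\delta}\Big|\frac{H(x,(\lambda_\alpha+u)y)-H(x,\lambda_\alpha y)}{u}+g\Big| .$$

**Theorem 3.1.** *Assume that $g_0=\inf_{\mathcal T}g>0$ and that $\omega(\delta)\to0$ as $\delta\to0$. Then there are versions $Z_n$ of $Z$ with $\|Q_n-Z_n\|_{\mathcal T}=o_p(1)$. If $\omega(\delta)=O(\delta^{1/2})$, then*
$$\|Q_n-Z_n\|_{\mathcal T}=O_p(r_n).$$

**Proof:** Let $z(h)=(x,(\lambda_\alpha+\varepsilon h/g)y)$ and $V(h)=\sqrt n\,P_n\psi_{z(h)}$. The function $V$ is nonincreasing, and $gQ_n=\sup\{h\mid V(h)>0\}$ when this set is nonempty.

Fix $M>1$. For $|h|\le M$,
$$|\sqrt n\,m(z(h))+h|\le\omega_n:=(M/g_0)\,\omega(M\varepsilon/g_0).$$
Up to sign, $\psi_{z(h)}-\psi_\pi$ is the indicator of a disjoint union of at most $q$ boxes. This union has probability $|m(z(h))|\le(M+\omega_n)\varepsilon$. By Lemma 2.1, with probability tending to one,
$$\sup_{\mathcal T}\sup_{|h|\le M}|V(h)-\nu_n\psi_\pi+h|\le\delta_n:=\omega_n+C_Mr_n .$$

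If also $\|\nu_n\psi_\pi\|_{\mathcal T}\le M-1$ and $\delta_n<1/2$, then $V(\nu_n\psi_\pi-2\delta_n)>0>V(\nu_n\psi_\pi+2\delta_n)$. Hence
$$\|gQ_n-\nu_n\psi_\pi\|_{\mathcal T}\le2\delta_n .\tag{3.1}$$
The event $\|\nu_n\psi_\pi\|_{\mathcal T}\le M-1$ has probability arbitrarily close to one when $M$ is large. Finally take $Z_n=B_n(\psi_\pi)/g$, with $B_n$ from Lemma 2.2. It has the law of $Z$ because $P\psi_\pi=0$. $\square$

For a single triple this gives (1.1), with no added hypothesis. Under (A2) it applies to $\mathcal K$, with $\omega(\delta)=O(\delta)$. To go further we need a representation in which $\widehat\pi$ is not replaced by $\pi$.

**Lemma 3.1.** *Under (A1) and (A2), $\|Q_n\|_{\mathcal K}=O_p(1)$ and, uniformly on $\mathcal K$,*
$$0\le nP_n\psi_{\widehat\pi}\le q\ \text{ a.s.},\qquad gQ_n=\nu_n\psi_{\widehat\pi}+O_p(\varepsilon).\tag{3.2}$$
*Moreover, with probability tending to one, for all $z,z'$,*
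$$|\nu_n(\psi_z-\psi_{z'})|\le C\big(\sqrt{|z-z'|\log n}+\varepsilon\log n\big).\tag{3.3}$$

**Proof:** The first claim follows from (3.1). Almost surely, no two observations share a coordinate. The left-continuous step function $\lambda\mapsto nP_n\psi_{(x,\lambda y)}$ then has jumps of size at most $q$, which gives the inequalities in (3.2). Taylor's formula gives $\sqrt n\,m(\widehat\pi)=-gQ_n+O_p(\varepsilon)$, and the representation follows.

Changing one coordinate at a time writes $\psi_z-\psi_{z'}$ as a combination of at most $2d$ indicators of boxes, with coefficients bounded by one. By (A1), each box has probability $O(|z-z'|)$. Lemma 2.1 gives (3.3). $\square$

## 4 One Input and One Output

**Theorem 4.1.** *Let $p=q=1$ and assume (A1)–(A3).*

1. *There are versions $Z_n$ of $Z$ with $\|Q_n-Z_n\|_{\mathcal K}=O_p(n^{-1/2}\log n)$.*
2. *There is $c>0$ such that, with probability tending to one, $Q_n$ is at uniform distance at least $c\,n^{-1/2}\log n$ from every continuous function on $\mathcal K$.*

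The process $Z$ has continuous paths, so the rate is exact. It cannot be reached by linearization, whose remainder has order $n^{-1/4}$ even at a single unit. Instead, we express the estimator through three counting processes. We construct the coupling as if they were independent, and then restore their dependence by a change of measure.

### 4.1 Reduction to counting processes

Both $Q_n$ and $Z$ are homogeneous of degree $-1$ in $y$. It therefore suffices to take $y=1$ and $x$ in an interval $[a,b]$. Write $\varphi(x)=\lambda_\alpha(x,1)$ and $\widehat\varphi(x)=\widehat\lambda_{\alpha,n}(x,1)$.

Choose $a_2<a_1<a$ and $b_1>b$ so that, on $[a_2,b_1]$, $\varphi'>0$ and the graph of $\varphi$ lies in $\mathcal O$. Put $\bar\varphi(x)=\varphi(x\vee a_2)$ and $D_0=\{X\le b_1\}$. By (A2), $P(D_0)<1$. For $x\in[a_1,b_1]$ let

$$D_1(x)=\{X\le x,\ Y\ge\bar\varphi(X)\},\qquad D_2(x)=\{X\le x,\ Y<\bar\varphi(X)\},$$
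$$D_3(x)=D_0\cap\{\bar\varphi(X)\le Y\le\varphi(x)\}.$$

Considering separately the points above and below the graph of $\bar\varphi$, we find that
$$\psi_{(x,\varphi(x'))}=\alpha\mathbb 1_{D_1(x)}-(1-\alpha)\mathbb 1_{D_2(x)}-\mathbb 1_{D_3(x')},\tag{4.1}$$
except on the line $Y=\varphi(x')$ and in the rectangle with opposite corners $(x,\varphi(x))$ and $(x',\varphi(x'))$. There the two sides differ by at most one.

Let $\mu_l(x)=P(D_l(x))$. Taking $x'=x$ in (4.1) gives $\mu_3=\alpha\mu_1-(1-\alpha)\mu_2$. Since $f$ is bounded,
$$\mu_1'(x)=\partial_xH(x,\varphi(x)),\qquad\mu_2'=F_X'-\mu_1',\qquad\mu_3'=g\varphi' .$$
By (A2) and (A3), the functions $\mu_l$ and their derivatives are positive and continuous on $[a_1,b_1]$.

From now on we index $D_l$ and $\mu_l$ by $t=\mu_3(x)$, which ranges over an interval $J=[t_0,t_1]$ with $t_0>0$. Thus $\mu_3(t)=t$. Let $N_l(t)$ be the number of observations in $D_l(t)$, and put
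$$\mathbf N=(N_1,N_2,N_3),\qquad \bar{\mathbf N}=\varepsilon(\mathbf N-n\boldsymbol\mu),\qquad A=\alpha N_1-(1-\alpha)N_2 .$$

Let $\widehat s$ be the index corresponding to $x'=\varphi^{-1}(\widehat\varphi(x))$. With probability tending to one, it is defined for all $x\in[a,b]$. The exceptional rectangles in (4.1) have probability $O_p(1/n)$, uniformly in $x$. By Lemma 2.1 they contain $O_p(\log n)$ observations. Hence (3.2) and Taylor's formula give, uniformly in $x\in[a,b]$,
$$N_3(\widehat s)-A(t)=O_p(\log n),\qquad\sqrt n(\widehat s-t)=gQ_n+O_p(\varepsilon).\tag{4.2}$$

On the Gaussian side, put $W_l(t)=W(D_l(t))$ and $L\mathbf W=\alpha W_1-(1-\alpha)W_2-W_3$. By (4.1), $L\mathbf W=gZ$. Let $\gamma$ be the law of $\mathbf W$ on $J$. Let $\gamma_0$ be the law of three independent Brownian motions with variance functions $\mu_1,\mu_2,\mu_3$.

Likewise, let $\Pi_n$ be the law of $\mathbf N$ when the sample size is Poisson with mean $n$. Let $\Pi_{n,0}$ be the law of three independent Poisson processes with mean functions $n\mu_l$. The first two coordinates are already independent under $\gamma$ and under $\Pi_n$.

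### 4.2 The independent case

We use the following consequence of Zaitsev's multivariate version of Sakhanenko's theorem (see Zaitsev, 2002).

**(Z)** *Let $\Xi_1,\dots,\Xi_k$ be independent random vectors of a fixed dimension. Suppose that, for a fixed $c>0$, $E\exp(c|\Xi_i|)\le1/c$ and all eigenvalues of $\mathrm{Cov}(\Xi_i)$ are at least $c$. Then the $\Xi_i$ can be coupled with independent Gaussian vectors having the same means and covariances, so that the largest difference of partial sums is $O_p(\log k)$, uniformly over such sequences.*

The next proof replaces a random clock by an increasing one with independent increments. This device comes from the approximation of stopped sums (Csörgő, Deheuvels and Horváth, 1987; Merlevède and Rio, 2015).

**Lemma 4.1.** *One can couple $\mathbf N\sim\Pi_{n,0}$ with $\widetilde{\mathbf W}\sim\gamma_0$ so that $\|\bar{\mathbf N}-\widetilde{\mathbf W}\|_J=o_p(1)$ and, for every fixed $C$,*
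$$\sup\big\{|\sqrt n(s-t)-L\widetilde{\mathbf W}(t)| : s,t\in J,\ |N_3(s)-A(t)|\le C\log n\big\}=O_p(\varepsilon\log n).\tag{4.3}$$

**Proof:** Extend $\mu_l$ to $[0,\infty)$ by keeping $\mu_l(t)/t$ constant below $t_0$ and above $t_1$. The derivatives stay bounded above and away from zero, and $\alpha\mu_1(t)-(1-\alpha)\mu_2(t)=t$ still holds. We realize the Poisson processes on this half-line. In particular, we take
$$N_3(s)=\#\{k\ge1\mid\Gamma(k)\le ns\},$$
where $\Gamma$ is a standard gamma process independent of $(N_1,N_2)$. Below, $i$ ranges over $1,\dots,\lceil nt_1\rceil$, and all bounds are uniform in $i$.

The increments of $(A,N_1)$ over the cells $((i-1)/n,i/n]$ satisfy the hypotheses of (Z). Their first coordinates have mean one. Choose independent vectors $(\xi_i,\xi_i')$ with the same means and covariances, where $\xi_i\ge0$ has a gamma law and $\xi_i'$ is an affine function of $\xi_i$ plus an independent normal variable. These vectors also satisfy (Z).

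Couple both sequences with the same Gaussian sequence, independently of $\Gamma$. The partial sums $(S_i,S_i')$ of the $(\xi_i,\xi'_i)$ then satisfy
$$(S_i,S_i')=(A,N_1)(i/n)+O_p(\log n).\tag{4.4}$$

Now put
$$\Xi_i=\big(\xi_i,\ \xi_i',\ \xi_i-\Gamma(S_i)+\Gamma(S_{i-1})\big).$$
Given all the $(\xi_j,\xi_j')$, the third coordinates are independent. The $i$-th has a law depending only on $\xi_i$, with mean zero and variance $\xi_i$. So the $\Xi_i$ are independent, and the third coordinate has variance one and is uncorrelated with the other two. Exponential moments are uniformly bounded, because
$$E\,e^{u\{\Gamma(S_i)-\Gamma(S_{i-1})\}}=E(1-u)^{-\xi_i}$$
for small $u>0$. Applying (Z) once more, and interpolating by Brownian bridges, we obtain independent Brownian motions $\widetilde W_l$ with variance functions $\mu_l$ such that

$$\begin{aligned}
S_i-i&=\sqrt n\,\{\alpha\widetilde W_1-(1-\alpha)\widetilde W_2\}(i/n)+O_p(\log n),\\
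S_i'-n\mu_1(i/n)&=\sqrt n\,\widetilde W_1(i/n)+O_p(\log n),\\
S_i-\Gamma(S_i)&=\sqrt n\,\widetilde W_3(i/n)+O_p(\log n).
\end{aligned}\tag{4.5}$$

By exponential tail bounds, $N_l$ and $\sqrt n\widetilde W_l$ oscillate by $O_p(\log n)$ over the cells. The same bound holds for $\Gamma$ over all intervals of length $O(\log n)$ in $[0,O(n)]$.

Take $(s,t)$ as in (4.3) and $i=\lfloor nt\rfloor$. By (4.4), $N_3(s)=S_i+O_p(\log n)$. Since $\Gamma(N_3(s))\le ns<\Gamma(N_3(s)+1)$, the first and third lines of (4.5) give
$$ns=\Gamma(S_i)+O_p(\log n)=nt+\sqrt n\,L\widetilde{\mathbf W}(t)+O_p(\log n).$$
This proves (4.3).

Relations (4.4) and (4.5) also give $\|\bar N_l-\widetilde W_l\|_J=o_p(1)$ for $l=1,2$. For $l=3$, put $s_i=\Gamma(S_i)/n$. Then $N_3(s_i)=\lfloor S_i\rfloor$, so $\bar N_3(s_i)=\widetilde W_3(i/n)+o_p(1)$. Since $s_i=i/n+o_p(1)$ and $\bar N_3$ is asymptotically equicontinuous, the proof is complete. $\square$

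### 4.3 Restoring the dependence

The next lemma is a Poisson form of the second-moment calculation for broken samples in Bai and Hsing (2005). Its proof uses the common Fock space structure of Poisson and Gaussian noise, as in Surgailis (1984).

**Lemma 4.2.** *The densities $\rho=d\gamma/d\gamma_0$ and $\rho_n=d\Pi_n/d\Pi_{n,0}$ exist, and $\|\rho_n\|_{L^2(\Pi_{n,0})}=\|\rho\|_{L^2(\gamma_0)}<\infty$. Under the coupling of Lemma 4.1,*
$$E\big|\rho_n(\mathbf N)-\rho(\widetilde{\mathbf W})\big|^2\to0 .$$

**Proof:** Let $\mathcal H\subset L^2(P)$ be the closed span of the indicators of $D_1(t)$ and $D_2(t)$, $t\in J$. Its elements vanish outside $D_0$, and on $D_0$ they are functions of $X\vee a_1$ and $\mathbb 1(Y\ge\bar\varphi(X))$. Let $\mathcal H'$ be the closed span of the indicators of $D_3(t)$. Its elements vanish outside $D_3(t_1)$, and on that set they are functions of $Y\vee\varphi(a_1)$.

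The orthogonal projection from $\mathcal H'$ to $\mathcal H$ is Hilbert–Schmidt. Indeed, up to finite rank, its bilinear form has the bounded kernel $f(x,y)\mathbb 1(y\ge\varphi(x))$ on $(a_1,b_1)\times(\varphi(a_1),\varphi(b_1))$. The weights of the two $L^2$ norms, namely $\partial_xH(x,\varphi(x))$ and $g(\varphi^{-1}(y),1)$, are bounded away from zero.

Also $\mathcal H\cap\mathcal H'=\{0\}$. To see this, take a thin band
$$\{a_2<x<b_1,\ \varphi(x)<y<\varphi(x)+\delta\}\subset\mathcal O .$$
On this connected open set, an element of the intersection is almost everywhere both a function of $x$ and a function of $y$. So it is constant there. The constant is zero, since the band meets $\{y>\varphi(b_1)\}$. An element of $\mathcal H'$ that vanishes on the band is zero.

The singular values $\kappa_j$ of the projection therefore satisfy $\kappa_j<1$ and $\sum\kappa_j^2<\infty$. In the singular bases, $\mathbf W$ consists of independent standard normal pairs with correlations $\kappa_j$, together with independent unpaired coordinates. The density of such a pair, relative to an independent pair, has second moment $(1-\kappa_j^2)^{-1}$. The partial products of these densities form an $L^2$-bounded martingale, whose limit is $\rho$.

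For bounded $h$ define
$$e(h)=\exp\{W(h)-Ph^2/2\},\qquad e_n(h)=e^{-\sqrt n\,Ph}\prod_i\{1+\varepsilon h(X_i,Y_i)\},$$
where the product runs over the Poissonized sample. The Poisson generating functional gives
$$E\,e_n(h)e_n(h')=\exp\{P(hh')\}=E\,e(h)e(h').\tag{4.6}$$
As $h$ ranges over the bounded elements of $\mathcal H$, these variables span dense subspaces of the $L^2$ spaces generated by $(W_1,W_2)$ and by $(N_1,N_2)$, respectively (Nualart, 2006, Lemma 1.1.2; Last and Penrose, 2018, Chapter 18). So $e(h)\mapsto e_n(h)$ extends to a unitary map $U$ between these spaces. In the same way, $\mathcal H'$ gives a unitary map $U'$ for the third coordinates.

By (4.6) and continuity, all square-integrable $F$ and $F'$ in the two Gaussian spaces satisfy
$$\int UF\cdot U'F'\,d\Pi_n=\int FF'\,d\gamma=\big\langle(U\otimes U')\rho,\ UF\otimes U'F'\big\rangle_{L^2(\Pi_{n,0})}.$$
Hence $\rho_n=(U\otimes U')\rho$ is the density of $\Pi_n$, and it has the same norm as $\rho$.

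Finally, let $\Phi$ be bounded and Lipschitz on the Skorokhod space. Lemma 4.1 and the functional central limit theorem under $\Pi_n$ give
$$E\,\rho_n(\mathbf N)\Phi(\widetilde{\mathbf W})=E\,\rho_n(\mathbf N)\Phi(\bar{\mathbf N})+o(1)\longrightarrow\int\Phi\rho\,d\gamma_0 .$$
Such $\Phi$ are dense in $L^2(\gamma_0)$, and $\|\rho_n\|$ is constant. So the left side converges to the same expression for $\Phi=\rho$. Expanding the square proves the last claim. $\square$

**Proof of Theorem 4.1:** Put $\beta=P(D_0)<1$. The process $\mathbf N$ depends only on the observations in $D_0$, whose number is $K=N_1(t_1)+N_2(t_1)$. Its law for a sample of size exactly $n$ therefore has density $\ell_n(K)$ relative to $\Pi_n$, where
$$\ell_n(k)=\frac{\mathrm{Prob}\{\mathrm{Poisson}(n-n\beta)=n-k\}}{\mathrm{Prob}\{\mathrm{Poisson}(n)=n\}} .$$
By the local limit theorem, $\ell_n(k)-\ell(\varepsilon(k-n\beta))\to0$ uniformly in $k$, with
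$$\ell(u)=(1-\beta)^{-1/2}e^{-u^2/(2-2\beta)} .$$

Let $\mathbb P_0$ be the coupling of Lemma 4.1, and define
$$d\mathbb P_1=\rho_n(\mathbf N)\,\ell_n(K)\,d\mathbb P_0,\qquad d\mathbb P_2=\rho(\widetilde{\mathbf W})\,\ell\big(\widetilde W_1(t_1)+\widetilde W_2(t_1)\big)\,d\mathbb P_0 .$$
Under $\mathbb P_1$, $\mathbf N$ has its true law. Under $\mathbb P_2$, $L\widetilde{\mathbf W}$ has the law of $gZ$. This is because $E\ell(W(D_0))=1$, and $L\mathbf W$ is independent of $W(D_0)$ since $P(\psi_\pi\mathbb 1_{D_0})=0$. By Lemma 4.2, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero.

The densities $d\mathbb P_1/d\mathbb P_0$ are bounded in $L^2$, so (4.3) also holds under $\mathbb P_1$. Work under $\mathbb P_1$, and generate the sample from its conditional law given $\mathbf N$. Then (4.2) and (4.3) yield
$$gQ_n=L\widetilde{\mathbf W}+O_p(\varepsilon\log n)$$
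uniformly on $[a,b]$. By maximal coupling, $L\widetilde{\mathbf W}/g$ coincides with a version of $Z$ with probability tending to one. This proves part 1.

For part 2, divide the middle third of $[\varphi(a),\varphi(b)]$ into intervals of length $c'\log n/n$. The density of $Y$ is bounded. So, for small $c'$, each interval contains no $Y_i$ with probability at least $n^{-1/2}$. These events are negatively correlated, and Chebyshev's inequality shows that one of them occurs with probability tending to one.

The step function $\widehat\varphi$ takes its values among the $Y_i$. By consistency, it starts below the empty interval and ends above it. Hence $Q_n(\cdot,1)$ has a jump of size at least $c'\varepsilon\log n$. Its distance from any continuous function is at least half of that jump. $\square$

## 5 The Multivariate Case

**Theorem 5.1.** *Let $p+q\ge3$ and assume (A1)–(A3).*

1. *There are versions $Z_n$ of $Z$ with $\|Q_n-Z_n\|_{\mathcal K}=O_p(r_n)$.*
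2. *All versions $Z_n$ of $Z$ satisfy*
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\mathrm{Prob}(\|Q_n-Z_n\|_{\mathcal K}>\eta r_n)=1 .$$
3. *There is $\eta>0$ such that, for all large $n$,*
$$\mathrm{Prob}(\|Q_n-Z'\|_{\mathcal K}>\eta r_n)\ge\eta$$
*for every Gaussian process $Z'$ on $\mathcal K$, whatever its mean, its covariance and its coupling with the sample.*

When $d\ge3$, distinct points of the α-frontier can share an output level. The local increments of $Z$ at two such points are correlated, because they involve a common thin slab of observations. The estimator moves the two points by different random amounts of order $\varepsilon$, and this can separate their slabs. The proof detects the separation through a modulus of continuity.

The closest earlier result is that of Deheuvels (1998), which concerns a Kiefer process serving all sample sizes. Here the sample size is fixed and the Gaussian process is arbitrary.

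**Proof:** Part 1 follows from Theorem 3.1. We prove the lower bounds in five steps.

*Step 1: two curves on the frontier.* Take a unit interior to $\mathcal K$. Let $\lambda_0$ be its score and $s_0$ the first output coordinate of its projection. Near this projection, the equation $m=0$ defines $x^1$ as a $C^2$ function of the other coordinates, with nonzero partial derivatives.

Freeze the $d-2\ge1$ coordinates other than $x^1$ and $w^1$ at two nearby values that differ in one coordinate. We obtain two curves $z_j(s)=(x_j(s),w_j(s))$, $j=1,2$, on the frontier. Along each, only $x^1$ and $w^1$ vary, and
$$w_j^1(s)=s,\qquad dx_j^1/ds>0,\qquad x_1^1(s_0)\ne x_2^1(s_0).$$
We take the curves so close that $z_*=(x_1\wedge x_2,\,w_1\vee w_2)(s_0)\in\mathcal O$, and that the units $u_j(s)=(x_j(s),w_j(s)/\lambda_0)$ lie in $\mathcal K$ for $s$ near $s_0$. Then $\pi(u_j(s))=z_j(s)$.

Fix $c>0$. Let $s_i=s_0+ic\varepsilon$ and $I=\lfloor\sqrt n/\log n\rfloor$. For a function $F$ on $\mathcal K$, put
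$$\Delta_i(F)=\sum_{j=1}^2\big\{(gF)(u_j(s_{i+1}))-(gF)(u_j(s_i))\big\},\qquad M(F)=r_n^{-1}\max_{0\le i<I}|\Delta_i(F)| .$$
Then
$$|M(F)-M(F')|\le4\|g\|_{\mathcal K}\,\|F-F'\|_{\mathcal K}/r_n .\tag{5.1}$$

*Step 2: variances along shifted curves.* For $\theta\in\mathbb R^2$ define
$$z_j^\theta(s)=z_j(s)+\varepsilon\theta_j\big(0,\,w_j(s_0)/s_0\big),\qquad\chi_i^\theta=\sum_{j=1}^2\big\{\psi_{z_j^\theta(s_{i+1})}-\psi_{z_j^\theta(s_i)}\big\}.$$
If $(x,w)$ and $(x',w')$ are the two successive points on the $j$-th shifted curve, the $j$-th term equals $\xi_j-\zeta_j$, where
$$\xi_j=\psi_{(x',w')}-\psi_{(x,w')},\qquad\zeta_j=\mathbb 1(X\le x,\ Y\ge w,\ Y^1<w'^1).$$

The function $\xi_j$ is supported on $\{x^1<X^1\le x'^1\}$. So $\xi_1\xi_2=0$ for large $n$, and (A1) gives $P|\xi_j\zeta_l|=O(\varepsilon^2)$. The quantities $P\xi_j^2$ and $P\zeta_j^2$ are linear combinations of increments of $H$ and $F_X$. Their total is $c\varepsilon(v+o(1))$, with $v>0$ independent of $c$.

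The ranges of $Y^1$ in $\zeta_1$ and $\zeta_2$ overlap on a length $\varepsilon(c-|\theta_1-\theta_2|)_+$. Put $\kappa=-\partial H/\partial w^1(z_*)>0$. Since $P\chi_i^\theta=O(\varepsilon)$, we obtain, uniformly in $i<I$ and in bounded $\theta$,
$$\mathrm{Var}(\chi_i^\theta)=\varepsilon\big\{cv+2\kappa(c-|\theta_1-\theta_2|)_++o(1)\big\}.\tag{5.2}$$

*Step 3: the Gaussian modulus.* We have $\Delta_i(Z)=W(\chi_i^0)$. For $i\ne k$, the input slabs in $\chi_i^0$ and $\chi_k^0$ are disjoint, and so are the output slabs. Hence $P(\chi_i^0\chi_k^0)=O(\varepsilon^2)$, and the correlations are uniformly $O(\varepsilon)$. We compare with an equicorrelated normal vector by Slepian's lemma. Since $2\log I\sim\log n$, this gives
$$M(Z)\ge\sqrt{c(v+2\kappa)}-o_p(1).\tag{5.3}$$

*Step 4: the empirical modulus.* Let $\theta_n$ be the vector with coordinates $s_0Q_n(u_j(s_0))/\lambda_0$, rounded to the lattice $(\log n)^{-1}\mathbb Z^2$. The sequence $\theta_n$ is tight, and $\theta_{n,1}-\theta_{n,2}$ converges in law to a centered normal variable $\Theta$.

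This variable is nondegenerate. Indeed, $\psi_{z_j(s_0)}$ is nonzero exactly on $\{X\le x_j(s_0)\}$, and by (A2) these two sets differ by a set of positive probability.

The interval $[s_0,s_I]$ shrinks to a point. Part 1 and the continuity of $Z$ therefore give
$$\widehat\pi(u_j(s))=z_j^{\theta_n}(s)+o_p(\varepsilon)$$
uniformly on it. By (3.2) and (3.3),
$$\max_{i<I}\big|\Delta_i(Q_n)-\nu_n\chi_i^{\theta_n}\big|=o_p(r_n).\tag{5.4}$$

Consider deterministic $\theta$ in a bounded set, with $|\theta_1-\theta_2|\ge c$. Bernstein's inequality and (5.2) give
$$\mathrm{Prob}\Big(|\nu_n\chi_i^\theta|>r_n\sqrt{c(v+\kappa/2)}\Big)\le2\exp\Big\{-\frac{(v+\kappa/2)\log n}{2v+o(1)}\Big\}.$$
This is $O(n^{-1/2-\delta})$ for some $\delta>0$. A bounded set contains $O(\log^2n)$ lattice points, and $I\le\sqrt n$. A union bound, tightness and (5.4) yield
$$\liminf_{n\to\infty}\mathrm{Prob}\Big(M(Q_n)\le\sqrt{c(v+\kappa)}\Big)\ge\mathrm{Prob}(|\Theta|>c)>0 .\tag{5.5}$$
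Since $\mathrm{Prob}(|\Theta|>c)\to1$ as $c\downarrow0$, part 2 follows from (5.1), (5.3) and (5.5).

For a deterministic sequence $i_n<I$, the union bound is needed only over the lattice points. Bernstein's inequality, at any fixed positive multiple of $r_n$, then shows that
$$\Delta_{i_n}(Q_n)=o_p(r_n).\tag{5.6}$$

*Step 5: arbitrary Gaussian processes.* By part 1, (5.1) and (5.3), there is $C_0$, independent of $c$, such that
$$\liminf_{n\to\infty}\mathrm{Prob}\Big(M(Q_n)\ge\sqrt{c(v+2\kappa)}-C_0\Big)\ge1/2 .\tag{5.7}$$
Fix $c$ so large that this threshold exceeds the one in (5.5) by at least one. Then $M(Q_n)$ cannot concentrate around deterministic numbers along any subsequence.

If part 3 failed, there would be Gaussian processes $Z_n'$ with $\|Q_n-Z_n'\|_{\mathcal K}=o_p(r_n)$ along a subsequence. Let $i_n$ maximize $\mathrm{Var}\,\Delta_i(Z_n')$. By (5.6), the normal variable $\Delta_{i_n}(Z_n')$ is $o_p(r_n)$, so its variance is $o(r_n^2)$. The Gaussian Poincaré inequality gives
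$$\mathrm{Var}\,M(Z_n')\le r_n^{-2}\max_i\mathrm{Var}\,\Delta_i(Z_n')\to0 .$$
By (5.1), $M(Q_n)-EM(Z_n')\to0$ in probability along the subsequence. This contradicts (5.5) and (5.7). $\square$

## 6 Illustrations

**One input and one output.** Let $(X,Y)$ be uniform on the triangle $0\le y\le x\le1$. In its interior, $H(x,w)=(x-w)^2$ and $F_X(x)=x^2$. Hence $\varphi(x)=x(1-\sqrt{1-\alpha})$. Theorem 4.1 applies for every $\alpha\in(0,1)$ and every input range $[a,b]\subset(0,1)$.

**Any dimension.** Fix $\alpha\in(0,1)$ and let $X$ be uniform on $[1,2]^p$. Put $Y^j=U_j\,h(X)$, where the $U_j$ are uniform on $[0,1]$, independent of each other and of $X$. Let $h$ be smooth, with positive partial derivatives and values in $[1,1/\alpha)$. A Cobb–Douglas function with small exponents is an example.

Condition (A1) is clear. On $\mathcal O=(1,2)^p\times(0,1)^q$, the density is $h(x)^{-q}$, and $S_{Y|X}(w|x)$ is the average over the box $[1,x]$ of $\prod_j(1-w^j/h)$. This average is smooth and has a positive derivative in each input.

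If some $w^j\ge1$, then $S_{Y|X}(w|x)\le1-1/\max h<1-\alpha$. So $\pi(\mathcal K)\subset\mathcal O$ for every compact box $\mathcal K\subset(1,2)^p\times(0,\infty)^q$, and (A2) and (A3) hold.

## 7 Conclusions

The pointwise normal limit of the α-quantile output score has the same form in all dimensions, but its uniform accuracy does not. Under (A1)–(A3), for fixed α and a compact box of units, the best coupling error has order $n^{-1/2}\log n$ with one input and one output. In every other dimension it has order $n^{-1/4}(\log n)^{1/2}$, and no deterministic correction of the mean or covariance of the Gaussian process improves this order.

These results concern the approximation of whole paths, in probability. They give no lower bound on the coverage error of a particular confidence band. We have not identified the best constants. The exact rates do not cover frontiers that are flat in some input, or orders α tending to one.

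## Appendix: Proof of the Auxiliary Coupling

The notation here is local. We follow the route from Stein kernels to transport bounds of Ledoux, Nourdin and Peccati (2015), with exchangeable pairs and Gaussian smoothing as in Bonis (2020). Stein's method was applied to strong approximation by Chatterjee (2012). The dyadic factorization of orthants is standard in discrepancy theory (see Matoušek, Nikolov and Talwar, 2020).

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent vectors in $\mathbb R^N$ with $|\xi_i|\le1$. Put $S=\sum(\xi_i-E\xi_i)$ and $\Sigma=\mathrm{Cov}(S)$. Then $S$ can be coupled with $G\sim N(0,\Sigma)$ so that*
$$\|\langle u,S-G\rangle\|_{L^r}\le C_r\,n^{1/6}$$
*for all unit vectors $u$ and all $r\ge2$, where $C_r$ depends only on $r$.*

**Proof:** Let $\sigma=n^{1/6}$ and let $\eta$ be an independent standard normal vector. Put $R=S+\sigma\eta$ and $V=\Sigma+\sigma^2I$. Let $D_i=\xi_i'-\xi_i$, where the $\xi_i'$ are independent copies.

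*A Stein identity.* For smooth compactly supported $\phi$, exchanging $\xi_i$ and $\xi_i'$ gives
$$E\langle\xi_i-E\xi_i,\nabla\phi(R)\rangle=\tfrac12E\langle D_i,\nabla\phi(R+D_i)-\nabla\phi(R)\rangle=\tfrac12E\big[w_i\,D_i^\top\nabla^2\phi(R)D_i\big].$$
The second equality is the Gaussian shift formula, with
$$w_i=\int_0^1\exp\Big\{\frac{t\langle D_i,\eta\rangle}\sigma-\frac{t^2|D_i|^2}{2\sigma^2}\Big\}dt .$$
Put $T=\sum_i(w_iD_iD_i^\top-ED_iD_i^\top)$. Summing over $i$ and integrating by parts in $\eta$, we get
$$E\langle R,\nabla\phi(R)\rangle=E\langle V+T/2,\nabla^2\phi(R)\rangle .$$

*The coupling.* For a symmetric matrix $M$, let $\mathcal A(M)$ be the symmetric solution $A$ of $AV+VA=M$. Take an independent $G'\sim N(0,V)$, and put $R_\theta=R\cos\theta+G'\sin\theta$ for $0\le\theta\le\pi/2$. The Stein identity and integration by parts in $G'$ give
$$\frac d{d\theta}E\phi(R_\theta)=-\tfrac12\sin\theta\cos\theta\,E\langle T,\nabla^2\phi(R_\theta)\rangle=-\cos\theta\,E\langle\mathcal A(T)G',\nabla\phi(R_\theta)\rangle .$$
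So the laws of $R_\theta$ solve the continuity equation with the square-integrable velocity field $-\cos\theta\,E[\mathcal A(T)G'\mid R_\theta=\cdot\,]$.

By the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1), some random integral curve of this field has these laws as its marginals. Its endpoints couple $R$ with a vector $G''\sim N(0,V)$. The inequalities of Minkowski and Jensen give
$$\|\langle u,R-G''\rangle\|_{L^r}\le\|\langle u,\mathcal A(T)G'\rangle\|_{L^r}\le C_r\Big\|\sum_i(w_ib_i-Eb_i)\Big\|_{L^r},\tag{A.1}$$
where $b_i=V^{1/2}\mathcal A(D_iD_i^\top)u$.

*Bounds on $b_i$.* Work in an eigenbasis of $V$, with eigenvalues $v_k\ge\sigma^2$. Then
$$b_i^j=D_i^j\,h_i(v_j),\qquad h_i(v)=\sum_kD_i^ku^k\frac{\sqrt v}{v+v_k}.$$
In particular $|b_i|\le4/\sigma\le4$. The matrix $\sum_iED_iD_i^\top=2\Sigma$ is diagonal and bounded by $2V$. Hence
$$\sum_iE\int_0^\infty h_i^2\,\frac{dv}v\le2,\qquad\sum_iE\int_0^\infty(vh_i')^2\,\frac{dv}v\le\frac12 .$$
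Since $h_i$ vanishes at $0$ and at $\infty$, we have $\sup h_i^2\le\int|h_ih_i'|\,dv$. The Cauchy–Schwarz inequality gives $\sum_iE|b_i|^2\le4$.

Thus $B^2=\sum_i|b_i|^2$ is a sum of independent variables in $[0,16]$, with mean at most $4$. It follows that $\|B\|_{L^r}\le C_r$.

*Conclusion.* Write $w_i=1+\langle D_i,\eta\rangle/(2\sigma)+\varrho_i$. Given all the $D_j$, the $L^r$ norm of $\varrho_i$ is at most $C_r\sigma^{-2}$. The sum in (A.1) splits into three parts.

- By symmetrization and the Khintchine–Kahane inequality, $\sum(b_i-Eb_i)$ has norm at most $C_r\|B\|_{L^r}$.
- Each $D_i$ is symmetric and $b_i$ is even in $D_i$. So independent random signs can be inserted in $\sum\langle D_i,\eta\rangle b_i$. Khintchine–Kahane, followed by Minkowski's inequality in $\eta$, bounds its norm by $C_r\|B\|_{L^r}$.
- The sum $\sum\varrho_ib_i$ has norm at most $C_r\sigma^{-2}\sqrt n\,\|B\|_{L^r}\le C_rn^{1/6}$.

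Finally, write $G''=G+\sigma\eta'$, with $G\sim N(0,\Sigma)$ and $\eta'$ standard normal. Removing $\sigma\eta$ and $\sigma\eta'$ costs at most $C_r\sigma$ in each direction. $\square$

**Proof of Lemma 2.2:** Represent each coordinate of $(X,-Y)$ as its quantile function applied to $U^j$, where $U$ has uniform margins on $[0,1]^d$. Each $O_z$ then has the form $\{U\le v\}$.

Choose $k$ with $n\le2^k<2n$. Let $\Phi(U)$ list the indicators of all products of dyadic intervals of levels $0,\dots,k$. Then $|\Phi(U)|^2=(k+1)^d$. For $v$ on the grid of mesh $2^{-k}$, binary expansion gives
$$\mathbb 1(U\le v)=\langle u_v,\Phi(U)\rangle,\qquad|u_v|^2\le(k+1)^d .$$

Apply Lemma A.1 to $\xi_i=(k+1)^{-d/2}\Phi(U_i)$, with $r=40d$. This couples $\nu_n$ with the values of a Brownian bridge on the grid. The largest error on the grid has $L^r$ norm at most
$$C_r(2n)^{d/r}(k+1)^dn^{-1/3}=o(n^{-3/10}).$$

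Extend these values to a continuous bridge $B_n$ on $[0,1]^d$, using its conditional law. Its increments have variance at most $\sum_j|v^j-v'^j|$. By Dudley's entropy bound, it oscillates by $O_p(\varepsilon\sqrt{\log n})$ over the grid cells. By Lemma 2.1 applied to $U$, the process $\nu_n$ oscillates by $O_p(\varepsilon\log n)$ over them. Both terms are negligible. $\square$
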